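# A Short Proof of Asymptotic Normality for the Convolutional Maximum Mean Discrepancy Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parametric model can be fitted to noisy data by convolving it with the noise law and minimizing its maximum mean discrepancy from the sample. Vashistha, Phillips, Sarkar and Farahi (2026) showed that the resulting estimator is asymptotically normal. Their proof, like the earlier ones for clean data, rests on uniform convergence of a random Hessian. We give a short proof in which no random Hessian appears. The error made in linearizing the loss is a single inner product, between a vector that depends only on the parameter and a vector that depends only on the observation. A variance calculation controls this error, and completing a square gives the theorem. The only limit theorem needed for the sample is the multivariate central limit theorem, and the only derivatives needed are the two that define the limiting covariance.

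**Key Words:** Asymptotic normality; Kernel method; Maximum mean discrepancy; Measurement error; Minimum distance estimation.

## 1 Introduction

When observations carry additive noise, their likelihood is a convolution that can seldom be computed. Vashistha et al. (2026) avoid it by adding simulated noise to draws from the model and comparing these with the data through the maximum mean discrepancy (MMD; Gretton et al., 2012). They call the criterion the convolutional MMD (convMMD). Their main inferential result, Theorem 6, states that its minimizer is asymptotically normal at the rate $N^{1/2}$, with a sandwich covariance.

Their proof expands the gradient of the empirical criterion about the true parameter. This requires second derivatives of the loss throughout a neighbourhood, their interchange with expectations, and a law of large numbers for the empirical Hessian. The Hessian is evaluated at a random point, so its convergence must also be uniform and its limit continuous. These last two properties are invoked there as further regularity conditions.

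*Our idea: Write the remainder as an inner product.* The parameter-dependent part of the loss is affine in the kernel feature of the observation. If we append the score to that feature, the remainder in the first-order expansion of the loss becomes linear in the enlarged feature. The remainder for the whole sample is then an inner product with one sample mean, which does not depend on the parameter. Substituting an estimator for the parameter therefore requires only the Cauchy–Schwarz inequality and the variance of a mean.

*Theoretical properties.* We prove two results.

1. The remainder is negligible along every random sequence that converges to the true parameter (Lemma 1).
2. The estimator is asymptotically linear and normal, with the covariance found by Vashistha et al. (Theorem 1). The hypotheses are implied by theirs.

*Contributions.* The proof removes (i) the first-order condition and its mean value expansion, (ii) all second derivatives of the loss at an observation, and (iii) the pointwise and uniform laws of large numbers for the Hessian. It does not put an entropy bound, a functional central limit theorem or a preliminary rate of convergence in their place. No result of Vashistha et al. is used.

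*Related work.* For clean data, Briol et al. (2019, Theorem 2), Oates (2022, Theorem 12) and Alquier et al. (2023) prove asymptotic normality by expanding the gradient. Alquier et al. (2026) treat dependent data.

Two classical approaches also avoid the empirical Hessian. Theorem 5.23 of van der Vaart (1998) assumes a loss that is Lipschitz throughout a neighbourhood, and its proof uses bracketing and a separate rate theorem. The minimum distance theory of Pollard (1980) and Millar (1984) is closest to our argument. It gives a short proof once the embedded model is known to be differentiable in norm and the curvature has been expressed through that derivative. Norm differentiability holds under suitable domination conditions, but it does not follow from the existence of the score and the curvature (Example 1). Our proof needs neither of these preliminary steps.

Two of our devices are borrowed. Comparing the estimator with the minimizer of an approximating quadratic follows Pollard (1985); see also van der Vaart and Wellner (1996, Theorem 3.2.16). Truncating an orthonormal expansion is the usual way to prove tightness in Hilbert space (van der Vaart and Wellner, 1996, Section 1.8). What we add is the factorization of the remainder, which makes these two devices sufficient. Both are carried out in full below.

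*Scope.* As in the original theorem, the noise law is known, the model is correctly specified, and consistency is a hypothesis. The proofs are in the Supplementary Material, which follows the references.

## 2 Method

### 2.1 Background

We work with the following class of kernels.

*Assumption 1 (Bounded kernel).* The kernel $k$ on $\mathbb R^d$ is measurable and positive definite, and $|k|\le K$.

Let $\mathcal H$ be its reproducing kernel Hilbert space. Each $f\in\mathcal H$ is measurable and satisfies $|f(w)|=|\langle f,k(\cdot,w)\rangle|\le K^{1/2}\|f\|$. Hence each probability measure $\nu$ has a mean embedding $\mu_\nu\in\mathcal H$, defined by $\langle f,\mu_\nu\rangle=\int f\,d\nu$, with $\|\mu_\nu\|\le K^{1/2}$. The discrepancy between two measures is $\mathrm{MMD}(\nu,\nu')=\|\mu_\nu-\mu_{\nu'}\|$.

We write $|\cdot|$ for the Euclidean norm. Where measurability is in question, convergence in probability refers to outer probability.

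### 2.2 MMD with noisy data

Let $p$ be the latent distribution and $m$ the marginal noise law, which may be a heteroscedastic mixture. The observations $\widetilde W_1,\dots,\widetilde W_N$ are independent copies of $\widetilde W\sim p*m$. The model is $\{q_\theta:\theta\in\Theta\}$, with $\Theta\subseteq\mathbb R^{d_\theta}$ open, and we abbreviate $\mu_{q_\theta*m}$ to $\mu_\theta$. The population and empirical convMMD objectives are

$$
L(\theta)=\|\mu_\theta-\mu_{p*m}\|^2,\qquad
L_N(\theta)=\Big\|\mu_\theta-\frac1N\sum_{i=1}^N k(\cdot,\widetilde W_i)\Big\|^2 .
$$

For independent $\widetilde Z,\widetilde Z'\sim q_\theta*m$, define the loss

$$
\ell(w,\theta)=E\{k(\widetilde Z,\widetilde Z')\}-2E\{k(w,\widetilde Z)\}
=\|\mu_\theta-k(\cdot,w)\|^2-k(w,w). \tag{1}
$$

Up to a term free of $\theta$, $L_N(\theta)$ equals $N^{-1}\sum_i\ell(\widetilde W_i,\theta)$.

*Assumption 2 (Correct specification).* We have $p=q_{\theta^\star}$ for some $\theta^\star\in\Theta$, and $q_\theta$ has a density for $\theta$ near $\theta^\star$.

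*Assumption 3 (Consistency).* The estimator $\widehat\theta_N$ minimizes $L_N$, and $\widehat\theta_N\to\theta^\star$ in probability.

*Assumption 4 (Score and curvature).* For $(p*m)$-almost every $w$, the function $\ell(w,\cdot)$ is differentiable at $\theta^\star$, with gradient $s(w)$. For some positive definite matrix $H$,

$$
L(\theta^\star+h)=\tfrac12h^{\mathrm T}Hh+o(|h|^2)\qquad(h\to0). \tag{2}
$$

*Remark 1.* These assumptions hold under the hypotheses of Theorem 6 of Vashistha et al. (2026). Assumption 1 is part of their standing assumption on the kernel. Assumptions 2 and 3 come from their conditions (i) and (ii), together with the densities in (iii).

Their conditions (iii) and (iv) ask for a twice continuously differentiable log-density and for enough smoothness to differentiate under expectations. However (iv) is made precise, their condition (v) requires the gradient $s$ and the Hessian $H=\nabla^2L(\theta^\star)$ to exist, with $H$ positive definite. Since $L$ has an interior minimum of zero at $\theta^\star$, Taylor's formula gives (2).

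### 2.3 Properties

The following fact about sample means takes the place of the analysis of the Hessian.

**Lemma 1 (Negligible remainder).** *Let $\xi,\xi_1,\xi_2,\dots$ be independent and identically distributed in a separable Hilbert space, with mean zero and $E\|\xi\|^2<\infty$. Write $\bar\xi_N=N^{-1}\sum_{i\le N}\xi_i$. Let $a_\theta$, for $\theta$ near $0$, be nonrandom vectors with $a_0=0$ and $\|a_\theta\|\le B$. Suppose that, almost surely, $\langle a_\theta,\xi\rangle\to0$ as $\theta\to0$. Then*

$$
\langle a_{\theta_N},\bar\xi_N\rangle=o_p(N^{-1/2})
$$

*for every random sequence $\theta_N\to0$ in probability.*

The sequence $\theta_N$ may depend on the sample in any way, and $\|a_\theta\|$ need not tend to zero.

### 2.4 Parameter estimation

**Theorem 1 (Central limit theorem).** *Under Assumptions 1–4, the score $s(\widetilde W)$ is bounded with mean zero, and*

$$
N^{1/2}(\widehat\theta_N-\theta^\star)
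=-H^{-1}N^{-1/2}\sum_{i=1}^Ns(\widetilde W_i)+o_p(1)
\ \xrightarrow{d}\ \mathcal N(0,\,H^{-1}\Sigma H^{-1}), \tag{3}
$$

*where $\Sigma=E\{s(\widetilde W)s(\widetilde W)^{\mathrm T}\}$.*

The matrices $H$ and $\Sigma$ are the curvature and gradient variance matrices of Vashistha et al. (2026). By Remark 1, Theorem 1 therefore contains their Theorem 6.

*Remark 2.* Consistency can be checked in the usual way (Briol et al., 2019; Oates, 2022). For any minimizer, the triangle inequality gives $L(\widehat\theta_N)\le4L_N(\theta^\star)$, and $E\{L_N(\theta^\star)\}\le K/N$. Thus $\widehat\theta_N$ is consistent whenever $L$ is bounded away from zero outside each neighbourhood of $\theta^\star$.

*Example 1.* Take $d=1$, a Gaussian kernel and Gaussian noise. Let $c$ be the Cauchy density, and let $b\neq0$ be smooth and compactly supported with $\int b=0$. Put $p=q_0=c$ and, for small $\theta\ne0$,

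$$
q_\theta(z)=c(z-\theta)+\theta\,b(z-|\theta|^{-1/4}).
$$

Then $\log q_\theta(z)$ is smooth in $\theta$ for every $z$, and Assumption 4 holds, but $\theta\mapsto\mu_\theta$ is not differentiable in norm at $0$.

The example serves only to separate Theorem 1 from the classical minimum distance theory. It plays no part in the proof.

## 3 Discussion

The proof is short because the curvature condition is used twice. It supplies the quadratic that approximates the objective. Since $L$ is a squared distance, it also gives $\|\mu_\theta-\mu_{\theta^\star}\|=O(|\theta-\theta^\star|)$, which is all the uniformity the argument needs.

The noise enters only through the definition of $\mu_\theta$, so taking $m=\delta_0$ covers clean data. The proof is also unchanged if $\widehat\theta_N$ minimizes $L_N$ only to within $o_p(N^{-1})$. Like the original theorem, ours does not address whether stochastic gradient descent attains this accuracy.

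---

# Supplementary Material

## S1 Proofs of theoretical results

**Lemma 1 (Negligible remainder).** *In the setting of Section 2.3, $\langle a_{\theta_N},\bar\xi_N\rangle=o_p(N^{-1/2})$ whenever $\theta_N\to0$ in probability.*

*Proof.* The subspace $V=\{x:\langle a_\theta,x\rangle\to0\text{ as }\theta\to0\}$ is closed, because $\|a_\theta\|\le B$. Almost surely it contains every $\xi_i$, and hence $S_N=N^{1/2}\bar\xi_N$. Expand $S_N$ in an orthonormal basis $(e_j)$ of $V$. By the Cauchy–Schwarz inequality, for every $J$,

$$
|\langle a_{\theta_N},S_N\rangle|
\le\sum_{j\le J}|\langle a_{\theta_N},e_j\rangle|\,|\langle S_N,e_j\rangle|
+B\Big(\sum_{j>J}\langle S_N,e_j\rangle^2\Big)^{1/2}.
$$

The variances $v_j=E\langle S_N,e_j\rangle^2=E\langle\xi,e_j\rangle^2$ do not depend on $N$, and they sum to $E\|\xi\|^2<\infty$. Each term of the first sum is $o_p(1)O_p(1)$, since $e_j\in V$. The last term has mean square $B^2\sum_{j>J}v_j$. Apply Markov's inequality, and let $N\to\infty$ and then $J\to\infty$. ∎

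**Theorem 1 (Central limit theorem).** *Under Assumptions 1–4, $s(\widetilde W)$ is bounded with mean zero, and (3) holds.*

*Proof.* Take $\theta^\star=0$ and put $f_\theta=\mu_\theta-\mu_0$, so that $L(\theta)=\|f_\theta\|^2$. By (2), we can restrict $\theta$ to a neighbourhood $U$ of $0$ on which $\|f_\theta\|\le C|\theta|$ and the densities exist.

The closed span $\mathcal H_0$ of these $f_\theta$ is separable, because $\|f_\theta-f_{\theta'}\|\le K^{1/2}\|q_\theta-q_{\theta'}\|_{L^1}$ and $L^1$ is separable. Let $\eta(w)$ be the projection of $k(\cdot,w)-\mu_0$ onto $\mathcal H_0$. It is bounded, and $\langle f,\eta(w)\rangle=f(w)-Ef(\widetilde W)$ for $f\in\mathcal H_0$, so $\eta(\widetilde W)$ is measurable with mean zero.

*Factorizing the remainder.* Expanding the square in (1) gives

$$
\ell(w,\theta)-\ell(w,0)=L(\theta)-2\langle f_\theta,\eta(w)\rangle. \tag{S1}
$$

In $\mathcal H_0\times\mathbb R^{d_\theta}$, set

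$$
\xi(w)=\big(\eta(w),\,s(w)\big),\qquad a_\theta=(2f_\theta,\,\theta)/|\theta|,\qquad a_0=0 .
$$

The vectors $a_\theta$ are bounded, and (S1) can be rewritten as

$$
\ell(w,\theta)-\ell(w,0)=L(\theta)+\theta^{\mathrm T}s(w)-|\theta|\,\langle a_\theta,\xi(w)\rangle. \tag{S2}
$$

Since $L(\theta)=O(|\theta|^2)$, the statement that $s(w)$ is the gradient at $0$ says exactly that $\langle a_\theta,\xi(w)\rangle\to0$.

In particular, for each unit vector $u$, the variable $u^{\mathrm T}s(\widetilde W)$ is the almost sure limit of $-2\langle f_{tu}/t,\eta(\widetilde W)\rangle$ as $t\downarrow0$. These variables are uniformly bounded with mean zero, so $s(\widetilde W)$ is bounded with mean zero. Thus Lemma 1 applies to $\xi_i=\xi(\widetilde W_i)$.

*Completing the square.* Let $t_N=-H^{-1}N^{-1}\sum_is(\widetilde W_i)$. By the multivariate central limit theorem,

$$
N^{1/2}t_N\xrightarrow{d}\mathcal N(0,H^{-1}\Sigma H^{-1}). \tag{S3}
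$$

Average (S2) over the sample, and use (2), Lemma 1 and the inequality $|\theta|N^{-1/2}\le|\theta|^2+N^{-1}$. For every random $\theta_N\to0$ in probability, this gives

$$
L_N(\theta_N)-L_N(0)=\tfrac12\theta_N^{\mathrm T}H\theta_N-\theta_N^{\mathrm T}Ht_N+o_p(|\theta_N|^2+N^{-1}).
$$

Both $\widehat\theta_N$ and $t_N$ are such sequences, and they lie in $U$ with probability tending to one. Subtract the two expansions. Since $t_N=O_p(N^{-1/2})$ and $|\widehat\theta_N|^2\le2|\widehat\theta_N-t_N|^2+2|t_N|^2$, we obtain

$$
0\ \ge\ L_N(\widehat\theta_N)-L_N(t_N)
=\tfrac12(\widehat\theta_N-t_N)^{\mathrm T}H(\widehat\theta_N-t_N)
+o_p\big(|\widehat\theta_N-t_N|^2+N^{-1}\big).
$$

If $\lambda>0$ is the smallest eigenvalue of $H$, it follows that

$$
\{\lambda/2-o_p(1)\}\,|\widehat\theta_N-t_N|^2\le o_p(N^{-1}).
$$

Hence $\widehat\theta_N=t_N+o_p(N^{-1/2})$, which together with (S3) proves (3). ∎

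## S2 Details of Example 1

On the support of the term involving $b$, the value $c(z-\theta)$ is of order $|\theta|^{1/2}$. So $q_\theta$ is a positive density for small $\theta$. For fixed $z$ that term vanishes near $\theta=0$, so $\log q_\theta(z)$ is smooth in $\theta$.

Let $g$ and $\beta$ be the embeddings of the signed densities $-c'*m$ and $b*m$. We have $\beta\ne0$, since Gaussian functions have nonvanishing Fourier transforms. Because $\{c(\cdot-\theta)-c\}/\theta\to-c'$ in $L^1$,

$$
f_\theta/\theta=g+\beta(\cdot-|\theta|^{-1/4})+o(1)\quad\text{in }\mathcal H .
$$

The translates of $\beta$ have constant norm and tend to zero pointwise, hence weakly. Therefore $f_\theta/\theta\to g$ weakly, and $s(w)$ exists for every $w$ by (S1). Also $L(\theta)/\theta^2\to\|g\|^2+\|\beta\|^2>0$, which gives (2). This limit exceeds $\|g\|^2$, so $f_\theta/\theta$ does not converge in norm. ∎
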